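# A Short Proof of Belief Convergence in Quasi-Deterministic POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of Besse and Chaib-draa on POMDPs with deterministic transitions and noisy observations. That theorem gives the number of correct observations after which the belief is nearly deterministic. Its printed form is false in both directions, so it must be corrected before it can be proved. Under the assumptions of the original argument, we prove the exact necessary and sufficient condition by one counting inequality. The printed threshold follows, with its constants unchanged, whenever the horizon is not too short. Finally, a majority vote gives convergence with high probability without these extra assumptions.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Theory

**Keywords:** belief state, deterministic transitions, majority decoding

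## 1. INTRODUCTION

When actions have deterministic effects, all of an agent's uncertainty about its state comes from the starting point. Littman [7] and Bonet [3] studied this situation with deterministic sensors. Besse and Chaib-draa [1, 2] allowed the sensors to be noisy, which gives the quasi-deterministic POMDPs (QDET-POMDPs). Fijalkow *et al.* [5] have since placed these models in a larger class where reachability values can be approximated.

The main result of [2], its Theorem 1, concerns a sensor that reports the true state with probability at least $\theta>\frac12$ and can make at most $\nu$ different mistakes in each state. Put

$$\lambda=\frac{\nu\theta}{1-\theta},\qquad M=\frac{1-\varepsilon}{\varepsilon}\left(1+\nu^{1-k/2}\right),\qquad N=\frac k2+\frac{\ln M}{2\ln\lambda}.$$

The theorem asserts that, after $k$ observations of which $n$ are correct, the true state has belief at least $1-\varepsilon$ if and only if

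$$n\geqslant N,\qquad\text{that is,}\qquad \lambda^{2n-k}\geqslant M. \tag{1}$$

Its proof, the only one we know of, posits a worst case and justifies uniform noise by the maximum-entropy principle. It then solves for $n$ through nine equivalences and a final estimate. That estimate goes the wrong way: it bounds a decreasing function of $k-n$ by its value at $k/2$, although $k-n<k/2$.

The closest later result is due to Song *et al.* [9, Proposition 4.1]. For perturbed Block MDPs with deterministic transitions, they show that $\mathrm E[1-\max_s\boldsymbol b^k(s)]$ decays exponentially, using a contraction lemma for the belief update. Golowich *et al.* [6] study the related question of how quickly a belief forgets its prior.

We avoid both the logarithmic derivation and the step-by-step analysis of the belief by counting how many observations each candidate trajectory matches. We do not prove the literal equivalence (1), since it is false. We prove the exact equivalence that replaces it, recover (1) as a sufficient condition under an explicit requirement on $k$, and establish convergence for the whole class considered in that theorem.

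Sect. 2 shows why corrections are needed, and Sect. 3 defines the models. Sect. 4 contains all the proofs. Sect. 5 checks the numerical values of [2], and Sect. 6 discusses the scope of the results.

## 2. EXAMPLES

In the following diagnosis problems the state never changes, the prior is uniform unless stated otherwise, and $\theta=\frac34$.

**The threshold is not sufficient:** Take four states, and let each wrong report have probability $\frac1{12}$, so that $\nu=3$ and $\lambda=9$. Let $k=n=4$ and $\varepsilon=\frac1{3001}$. Then (1) holds, because $9^4\geqslant4000=M$. However, the false states keep a total belief of $\frac{3}{9^4+3}=\frac1{2188}>\varepsilon$.

**The threshold is not necessary:** In the same model, let $k=4$, $n=3$ and $\varepsilon=\frac1{65}$. Then (1) fails, because $9^2<\frac{256}3=M$. However, every such run leaves the false states a total belief of $\frac{9+2}{9^3+9+2}=\frac{11}{740}<\varepsilon$.

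**Uniformity cannot be dropped:** Take two states, misreported with probabilities $\eta\leqslant\frac14$ and $\frac14$ respectively, and let the first be the true one. After one mistake in $k\geqslant2$ steps, the odds against it are $3\cdot4^{-k}/(\eta(1-\eta)^{k-1})$. These odds are at most 1 at $\eta=\frac14$ and tend to infinity as $\eta\to0$, so for some $\eta$ the belief is $(\frac12,\frac12)$. Likewise, if $\eta=\frac14$ and the prior odds against the true state are $3^k$, then $k$ correct reports lead to the belief $(\frac12,\frac12)$. In both cases (1) holds for any fixed $\varepsilon$ once $k$ is large.

## 3. MODEL AND VARIANTS

Rewards play no role here and are omitted. Throughout, $\frac12<\theta<1$, $0<\varepsilon<1$ and $k\geqslant1$. We name each observation after the state in which it is the most likely one. Definitions 2 and 3 of [2] then read as follows.

**DEFINITION 1.** *An* enough-observable QDET-POMDP *consists of:*

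- *finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a prior $\boldsymbol b^0$ on $\mathcal S$;*
- *a transition map $f_a:\mathcal S\to\mathcal S$ for each action $a$;*
- *probabilities $\mathcal O(z,a,s)$ of observing $z\in\mathcal S$ when $a$ leads to $s$, with $\mathcal O(s,a,s)\geqslant\theta$.*

The agent follows any policy, possibly randomized and history-dependent. At step $t$ it plays $a^t$, moves to $s^t=f_{a^t}(s^{t-1})$ and observes $z^t$. The step is a *success* if $z^t=s^t$, and $n$ is the number of successes in steps $1,\dots,k$. We only consider runs of positive probability.

Given the history of actions and observations, a *trajectory* is a sequence $x^0,\dots,x^k$ of states with $x^t=f_{a^t}(x^{t-1})$. It *matches* step $t$ if $x^t=z^t$. The belief $\boldsymbol b^k$ is the conditional law of $s^k$ given the history. The policy's factors cancel in Bayes' rule, which leaves

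$$\boldsymbol b^k(s)\ \propto\sum_{x:\,x^k=s}\boldsymbol b^0(x^0)\prod_{t=1}^k\mathcal O(z^t,a^t,x^t). \tag{2}$$

By the last example, a guarantee for individual runs requires more than Definition 1. The proof in [2] takes the transitions to be permutations, the success probability to be exactly $\theta$, and the mistakes to be equally likely. Its Equation (4) also involves just $\nu+1$ states, with equal prior weights. The following variant makes these assumptions explicit.

**DEFINITION 2.** *An enough-observable model is* uniform, *with parameters $\theta$ and $\nu\geqslant1$, if:*

- *$\boldsymbol b^0$ is uniform and every $f_a$ is a permutation;*
- *for each action, the observation matrix has $\theta$ on its diagonal, and each row and each column has exactly $\nu$ other nonzero entries, all equal to $(1-\theta)/\nu$.*

This covers the case $|\mathcal S|=\nu+1$, and also larger models, such as a ring on which the sensor confuses adjacent positions.

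## 4. THEORETICAL ANALYSIS

We first treat individual runs of uniform models, and then random runs of arbitrary enough-observable models.

### 4.1 Uniform models

Fix $\theta,\nu,k$ and $\varepsilon$, and note that $\lambda>\nu\geqslant1$. We say that $n\in\{0,\dots,k\}$ successes *suffice* if $\boldsymbol b^k(s^k)\geqslant1-\varepsilon$ on every run with $n$ successes of every uniform model with these parameters.

**THEOREM 1.** *A number $n$ of successes suffices if and only if*

$$\lambda^{k-2n}+(\nu-1)\lambda^{-n}\leqslant\frac{\varepsilon}{1-\varepsilon}. \tag{3}$$

PROOF. Up to a common factor, a trajectory with $m$ matches has weight $\lambda^m$ or $0$ in (2). The true trajectory has weight $\lambda^n$. Call the other trajectories of nonzero weight *rivals*, and let $m_j$ be their numbers of matches.

Since transitions are permutations, trajectories never meet. Hence each step is matched only once, so $\sum_jm_j\leqslant k-n$. Moreover there are at most $\nu$ rivals, because only $\nu+1$ states can emit $z^k$. As $(u-1)+(v-1)\leqslant uv-1$ for $u,v\geqslant1$, we have $\sum_j(\lambda^{m_j}-1)\leqslant\lambda^{k-n}-1$. Therefore

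$$\frac{1-\boldsymbol b^k(s^k)}{\boldsymbol b^k(s^k)}=\frac{\sum_j\lambda^{m_j}}{\lambda^n}\leqslant\frac{\lambda^{k-n}+\nu-1}{\lambda^n}.$$

Equality holds when $|\mathcal S|=\nu+1$ and one rival matches all the failed steps. So the left side of (3) is the largest possible value of these odds, and $\boldsymbol b^k(s^k)\geqslant1-\varepsilon$ means that the odds are at most $\varepsilon/(1-\varepsilon)$. □

Informally, each observation is a vote for one trajectory, and wrong votes do the most harm when they agree. This worst case is the one posited in [2], and (3) is a rearrangement of Equation (4) there. The count above proves that it is indeed the worst.

Let us now recover the printed threshold.

**COROLLARY 2.**

1. *If $\left(\frac{\theta}{1-\theta}\right)^k\geqslant M$, then any $n\geqslant N$ suffices.*
2. *For every $k$, any $n\geqslant N+\frac12$ suffices.*
3. *Conversely, if $n$ suffices, then $n\geqslant N-\dfrac{\ln(1+\nu^{1-k/2})}{2\ln\lambda}$.*

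PROOF. Write $F$ for the left side of (3).

1. The hypotheses say that $\lambda^k\geqslant\nu^kM$ and $\lambda^{2n-k}\geqslant M$. Multiplying them gives $\lambda^n\geqslant\nu^{k/2}M$. Hence $F\leqslant(1+\nu^{1-k/2})/M=\varepsilon/(1-\varepsilon)$.
2. Since $n\leqslant k$ and $\nu<\lambda$, we have $F\leqslant\nu\lambda^{k-2n}\leqslant\lambda^{k-2n+1}\leqslant1/M\leqslant\varepsilon/(1-\varepsilon)$.
3. Take logarithms in $\lambda^{k-2n}\leqslant F\leqslant(1+\nu^{1-k/2})/M$. □

For $\nu,k\geqslant2$, the correction in part 3 is less than $\frac12$ and decreases exponentially with $k$. The printed threshold is then accurate to within half an observation in both directions.

In a uniform model, $n$ is binomial with parameters $k$ and $\theta$. Since $F$ decreases with $n$, any $n_0$ that suffices gives

$$\Pr\big(\boldsymbol b^k(s^k)\geqslant1-\varepsilon\big)\geqslant\sum_{i=n_0}^k\binom ki\theta^i(1-\theta)^{k-i}.$$

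This is the formula of [2, Corollary 3], in the form of a lower bound.

### 4.2 Enough-observable models

In [2], the threshold serves to find a horizon after which the belief is probably concentrated. That conclusion needs only Definition 1: the prior and the noise may be arbitrary, and transitions may merge states. The proof uses the textbook majority decoding of a repetition code [8, Chapter 1] and Chernoff's method [4].

**THEOREM 3.** *In every enough-observable QDET-POMDP and under every policy,*

$$\Pr\big(\boldsymbol b^k(s^k)<1-\varepsilon\big)\leqslant\frac{\Pr(n\leqslant k/2)}{\varepsilon}\leqslant\frac{\big(4\theta(1-\theta)\big)^{k/2}}{\varepsilon}. \tag{4}$$

PROOF. Two trajectories that each match more than $k/2$ steps match a common step. They meet at that step and, by determinism, end in the same state. Let $\hat s$ be this common final state, or a fixed state if no trajectory has a majority. Then $\hat s$ depends only on the history, and $\hat s=s^k$ whenever $n>k/2$. Thus

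$$\mathrm E\big[1-\boldsymbol b^k(\hat s)\big]=\Pr(s^k\neq\hat s)\leqslant\Pr(n\leqslant k/2).$$

Given the history, the event $\boldsymbol b^k(s^k)<1-\varepsilon$ has probability at most $(1-\boldsymbol b^k(\hat s))/\varepsilon$. Indeed, this bound exceeds 1 if $\boldsymbol b^k(\hat s)<1-\varepsilon$, and otherwise the event forces $s^k\neq\hat s$. Averaging over histories gives the first inequality.

For the second, let $q=(1-\theta)/\theta<1$. Given all earlier states, actions and observations, each step succeeds with probability at least $\theta$. Hence $\mathrm E[q^n]\leqslant(\theta q+1-\theta)^k=(2-2\theta)^k$. By Markov's inequality,

$$\Pr(n\leqslant k/2)\leqslant q^{-k/2}(2-2\theta)^k=\big(4\theta(1-\theta)\big)^{k/2}.\qquad\square$$

Since $4\theta(1-\theta)=1-(2\theta-1)^2\leqslant e^{-(2\theta-1)^2}$, we obtain an explicit horizon.

**COROLLARY 4.** *Let $0<\delta<1$. In every enough-observable QDET-POMDP and under every policy, $\boldsymbol b^k(s^k)\geqslant1-\varepsilon$ with probability at least $1-\delta$ as soon as*

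$$k\geqslant\frac{2}{(2\theta-1)^2}\ln\frac1{\varepsilon\delta}.$$

This horizon does not depend on the number of states, on the prior or on $\nu$.

## 5. EFFICIENCY OF THE BOUNDS

The horizon requirement in Corollary 2 holds for all nine rows of Table 1 in [2]. Those rows have $\varepsilon=10^{-3}$, $\nu\geqslant3$ and $k\geqslant6$, so $M\leqslant999\cdot\frac{10}9=1110$. The table below gives the minima of the two relevant quantities over the three rows for each $\theta$.

| $\theta$ | least $(\theta/(1-\theta))^k$ | least $\lambda^{2n-k}$ |
|---|---|---|
| 0.6 | $1.5^{50}>10^8$ | $4.5^5>1845$ |
| 0.7 | $(7/3)^{14}>10^5$ | $7^4=2401$ |
| 0.8 | $4^6=4096$ | $40^2=1600$ |

**Table 1: Both hypotheses of Corollary 2, part 1, hold.**

Every entry exceeds 1110, so each number of successes listed in that table of [2] does suffice in uniform models.

The base $4\theta(1-\theta)$ in (4) cannot be lowered when $\varepsilon<\frac12$. In a uniform model with two states and even $k$, a tie leaves the belief at $(\frac12,\frac12)$. A tie has probability

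$$\binom k{k/2}\big(\theta(1-\theta)\big)^{k/2}\geqslant\frac{\big(4\theta(1-\theta)\big)^{k/2}}{k+1}.$$

## 6. DISCUSSION

First, the two theorems give different kinds of guarantee. Theorem 1 applies to every run, but assumes uniformity. Theorem 3 applies to every enough-observable model, but allows a small probability of misleading runs. The last example of Sect. 2 shows that no threshold depending only on $\theta,\nu,k,\varepsilon$ can cover both all runs and all models.

Second, we do not prove the factored variant [2, Theorem 2], which fails for a further reason. Take two static binary variables with a uniform prior. Let the sensor report each correct value with probability $\theta/2$ and each wrong value with probability $(1-\theta)/2$. If all $k$ reports are correct but concern the first variable, then no state has belief above $\frac12$.

Last, our results concern beliefs only. We neither use nor re-establish the complexity claims of [2].

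## 7. CONCLUSION AND FUTURE WORK

Counting matches along trajectories gives the exact form of the convergence theorem of [2], and one multiplication recovers its printed threshold for long enough horizons. A majority vote on the same counts gives convergence for all enough-observable models, at the best exponential rate that depends only on $\theta$. A natural next step is an exact condition for factored models, in which successes would be counted separately for each variable.
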